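\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\medskip\par}

\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\X}{\bo{X}}
\newcommand{\Xt}{\bo{X}_t}
\newcommand{\Xc}{\bo{X}_c}
\newcommand{\Yr}{\bo{Y}_r}
\newcommand{\Ye}{\bo{Y}_e}
\newcommand{\Zr}{\bo{Z}_r}
\newcommand{\Ze}{\bo{Z}_e}
\newcommand{\St}{\bo{S}_t}
\newcommand{\Sc}{\bo{S}_c}
\newcommand{\Ht}{\bo{H}_t}
\newcommand{\Hc}{\bo{H}_c}
\newcommand{\Gt}{\bo{G}_t}
\newcommand{\Gc}{\bo{G}_c}
\newcommand{\Pt}{\bo{P}_t}
\newcommand{\Pc}{\bo{P}_c}

\title{A Short Proof of the Secure Degrees of Freedom of the MIMO Wire-tap Channel with a Cooperative Jammer}
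\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nafea and Yener determined the secure degrees of freedom (s.d.o.f.) of the multi-antenna Gaussian wire-tap channel with a multi-antenna cooperative jammer, under weak secrecy, for generic static complex channel gains known to all terminals. This paper gives a short proof of their result, with one converse and one linear scheme for all numbers of antennas. Both arguments are expressed through two subspaces of the transmitter's input space: the directions that the jammer can mask at the eavesdropper, and those it can mask without being heard by the legitimate receiver. The converse combines three mutual information inequalities with one Gaussian entropy estimate. The scheme sends real-valued streams, so half-integer s.d.o.f. require neither structured signals nor Diophantine approximation. The proof also gives slightly more. It determines the secrecy capacity up to an additive term that depends on the channel but is bounded in the power. It also applies to every choice of the jammer's and the eavesdropper's channel matrices, for Lebesgue-almost every complex transmitter-to-receiver matrix.
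\end{abstract}

\section{Introduction}
The wire-tap channel was introduced by Wyner \cite{Wyner}, and its secrecy capacity was found in \cite{CK} for discrete memoryless channels and in \cite{LH} for the scalar Gaussian channel. In the Gaussian case the secrecy capacity stays bounded as the power grows. Cooperative jamming \cite{TY} adds a terminal whose only task is to interfere with the eavesdropper. For single antennas and real gains, reference \cite{HY} showed that structured jamming yields positive secure degrees of freedom (s.d.o.f.), and reference \cite{XU} showed that the s.d.o.f. equals $\frac12$ for almost all gains.

With multiple antennas and no jammer, the secrecy capacity and its high-power behavior are given in \cite{KW}. With a jammer, reference \cite{Li} optimized the s.d.o.f. attainable by circularly symmetric Gaussian inputs and spatial alignment. Nafea and Yener \cite{NY} found the exact s.d.o.f. for generic complex gains and all numbers of antennas. Their converse joins a cooperative bound based on \cite{KW} to a second bound, modeled on \cite{XU} and derived in two cases. Their achievability proof has ten schemes for equal numbers of transmit and receive antennas, and a further list of cases for unequal numbers. Half-integer values are reached with discrete constellations and a theorem on complex Diophantine approximation. Related methods were later applied to the MIMO multiple access wire-tap channel in \cite{MU}.

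In this paper, we prove the result of \cite{NY} without separating the antenna configurations. We first express the s.d.o.f. through the dimensions of two subspaces, which are defined for arbitrary channel matrices. The antenna numbers enter only at the end, when these dimensions are evaluated. We also count real, rather than complex, dimensions, which removes the distinction between integer and half-integer s.d.o.f. Apart from textbook facts, the only result we quote is the wire-tap coding theorem.

Several ingredients come from earlier work. Aligning information with jamming at the eavesdropper, while hiding part of the jamming from the receiver, is the precoding principle of \cite{NY}; see also \cite{Li}. Real-valued signaling over complex channels is the asymmetric complex signaling of \cite{CJW}. He and Yener \cite{HY09,HY} used it to obtain positive s.d.o.f. with Gaussian codes in the single-antenna version of the present channel, and our scheme extends theirs. The half-integer schemes of \cite{NY} also place real symbols in one shared dimension, but separate them by a number-theoretic argument. In the converse, adding a secrecy bound to a reliability bound so that the jammer's contribution cancels is the idea of \cite{XU}, and the auxiliary signal is of the kind used in \cite{TT}. Our contribution is the subspace formula of Theorem~\ref{thm2} and its matching proofs, which replace the case analysis.

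Sections \ref{model} and \ref{main} contain the model and the results. The converse is in Section~\ref{conv} and the scheme is in Section~\ref{ach}. Section~\ref{count} evaluates the formula for generic gains, and Sections \ref{disc} and \ref{concl} close the paper. Two elementary lemmas are proved in the appendices.

\section{Channel Model and Definitions}\label{model}
We write $[x]^+=\max\{x,0\}$ and $j=\sqrt{-1}$, and take logarithms to base $2$. For a matrix $\bo{A}$, the symbols $\N(\bo{A})$, $\bo{A}^H$, $\bo{A}^\dagger$, and $\|\bo{A}\|$ denote its null space, conjugate transpose, pseudo-inverse, and operator norm. Dimensions are complex unless called real. When $\C^N$ is viewed as a real space of dimension $2N$, its inner product is $\Real(\bo{x}^H\bo{y})$. A superscript $n$ denotes a block of $n$ channel uses. The term $O(1)$ is bounded as $P\to\infty$, with a bound that may depend on the channel matrices.

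The transmitter, receiver, eavesdropper, and jammer have $N_t,N_r,N_e\ge1$ and $N_c\ge0$ antennas, respectively. In each channel use, the receiver and the eavesdropper observe
\begin{align}
\Yr&=\Ht\Xt+\Hc\Xc+\Zr,\\
\Ye&=\Gt\Xt+\Gc\Xc+\Ze.
\end{align}
The four complex matrices are static and known to all terminals. The noises $\Zr$ and $\Ze$ are $\mathcal{CN}(\bo{0},\bo{I})$, i.i.d. in time, and independent of each other, the message, and the inputs.

A stochastic encoder maps a uniform message $W$ of rate $R$ to $\Xt^n$. The jammer neither knows the message nor shares randomness with the transmitter, so $\Xc^n$ is independent of $(W,\Xt^n)$. It need not be i.i.d. The power constraints are\footnote{The scheme of Section \ref{ach} satisfies $\|\Xt\|^2,\|\Xc\|^2\le P$ in every channel use. Theorems \ref{thm1} and \ref{thm2} therefore hold equally under per-symbol average constraints and under peak constraints.}
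\begin{align}
\frac1n\sum_{i=1}^n\E\|\Xt(i)\|^2\le P,\qquad \frac1n\sum_{i=1}^n\E\|\Xc(i)\|^2\le P.
\end{align}
The rate $R$ is achievable if, for every $\epsilon>0$, some code and jamming distribution allow the receiver to form an estimate $\hat W$ with
\begin{align}\label{req}
\Pr\{\hat W\ne W\}\le\epsilon,\qquad I(W;\Ye^n)\le n\epsilon.
\end{align}
The secrecy capacity $C_s(P)$ is the supremum of the achievable rates, and the s.d.o.f. is $D_s=\lim_{P\to\infty}C_s(P)/\log P$.

We call the gains \emph{generic} if the entries of the four matrices are drawn independently, each from a distribution with a density on $\C$. This is the meaning we give to the complex-valued continuous distribution of \cite{NY}, whose proof likewise rests on statements valid for Lebesgue-almost all complex gains.

\section{Main Result}\label{main}
We begin with the theorem of Nafea and Yener, with a bounded error term added. Let
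\begin{align}
\mu=N_c+N_t-N_e,\qquad f=\frac{N_r+[N_t-N_e]^+}{2}.
\end{align}

\begin{theorem}\label{thm1}
For generic gains, almost surely $C_s(P)=D_s\log P+O(1)$, where
\begin{align}\label{compact}
D_s=\min\Big\{N_t,\ N_r,\ [\mu]^+,\ \max\Big\{f,\frac{\mu}{2}\Big\}\Big\}.
\end{align}
Equivalently, with $N_1=\min\{N_e,[f+N_e-N_t]^+\}$ and $N_2=N_r+[N_e-N_t]^+$,
\begin{align}\label{piecewise}
D_s=\begin{cases}
\min\{N_r,[N_c+N_t-N_e]^+\}, & 0\le N_c\le N_1,\\[2pt]
\min\big\{N_t,N_r,\frac{N_r+[N_t-N_e]^+}{2}\big\}, & N_1<N_c\le N_2,\\[2pt]
\min\big\{N_t,N_r,\frac{N_c+N_t-N_e}{2}\big\}, & N_c>N_2.
\end{cases}
\end{align}
\end{theorem}
\begin{Proof}
Section \ref{count} deduces this from Theorem \ref{thm2} below.
\end{Proof}

For the more general statement, define the subspaces
\begin{align}
\T_1&=\{\bo{x}\in\C^{N_t}:\ \Gt\bo{x}=\Gc\bo{y}\text{ for some }\bo{y}\in\C^{N_c}\},\\
\T_0&=\{\bo{x}\in\C^{N_t}:\ \Gt\bo{x}=\Gc\bo{y}\text{ for some }\bo{y}\in\N(\Hc)\},
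\end{align}
and let $t_1$ and $t_0$ be their dimensions. The jammer can mask any direction in $\T_1$ at the eavesdropper. It can mask a direction in $\T_0\subseteq\T_1$ without being heard by the receiver.

\begin{theorem}\label{thm2}
Fix arbitrary complex matrices $\Gt,\Gc,\Hc$, and let
\begin{align}\label{D}
D=\min\Big\{N_r,\ t_1,\ \frac{N_r+t_0}{2}\Big\}.
\end{align}
Then $C_s(P)\le D\log P+O(1)$ for every $\Ht\in\C^{N_r\times N_t}$, and $C_s(P)=D\log P+O(1)$ for Lebesgue-almost every $\Ht\in\C^{N_r\times N_t}$.
\end{theorem}
\begin{Proof}
The upper bound is proved in Section \ref{conv} and the lower bound in Section \ref{ach}.
\end{Proof}

{\bf Remark 1} Equation (\ref{piecewise}) is \cite[Theorem 2]{NY}, with the same thresholds: $f+N_e-N_t$ equals $\frac{N_r}{2}+N_e-N_t$ if $N_e>N_t$, and $\frac{N_r+N_e-N_t}{2}$ otherwise. The last range is stated there only up to the value of $N_c$ at which $D_s$ saturates at $\min\{N_t,N_r\}$. Setting $N_t=N_r$ gives \cite[Theorem 1]{NY}.

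{\bf Remark 2} Some exceptional $\Ht$ must be excluded from the equality in Theorem \ref{thm2}. For example, $C_s(P)=0$ when $\Ht=\Gt$ and $\Hc=\Gc$.

\section{Converse}\label{conv}
The following lemma states that, given a noisy version of $\bo{L}\X$, the new information in a noisy version of $\bo{M}\X$ is limited by the action of $\bo{M}$ on $\N(\bo{L})$.

\begin{lemma}\label{lem1}
Let $\bo{Y}=\bo{M}\X+\bo{Z}$ and $\bo{Y}'=\bo{L}\X+\bo{Z}'$ in each channel use, where the noises are i.i.d. $\mathcal{CN}(\bo{0},\bo{I})$ sequences, independent of each other and of $\X^n$. If $\frac1n\sum_i\E\|\X(i)\|^2\le 2P$ and $P\ge1$, then
\begin{align}
I(\X^n;\bo{Y}^n|\bo{Y}'^n)\le n(r\log P+c),\qquad r=\dim\big(\bo{M}\,\N(\bo{L})\big),
\end{align}
where $c$ depends only on $\bo{M}$ and $\bo{L}$.
\end{lemma}
\begin{Proof}
See Appendix A.
\end{Proof}

Take $P\ge1$ and a code satisfying (\ref{req}). Let $\X$ stack $\Xt$ and $\Xc$, and define
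\begin{align}
\St=\Ht\Xt+\Zr,\qquad \Sc=\Hc\Xc+\tilde{\bo{Z}}_r,
\end{align}
where $\tilde{\bo{Z}}_r^n$ is a copy of $\Zr^n$ independent of everything else. Apply Lemma \ref{lem1} with $(\bo{M},\bo{L})$ equal to
\begin{align*}
\big([\Ht\ \Hc],\ \bo{0}\big),\qquad
\big([\Ht\ \bo{0}],\ [\Gt\ \Gc]\big),\qquad
\left([\Ht\ \bo{0}],\ \begin{bmatrix}\Gt&\Gc\\ \bo{0}&\Hc\end{bmatrix}\right).
\end{align*}
In the last two cases, $\bo{M}\,\N(\bo{L})$ is $\Ht\T_1$ and $\Ht\T_0$, respectively. Hence, for a constant $c$ depending only on the channel,
\begin{align}
I(\X^n;\Yr^n)&\le n(N_r\log P+c),\label{a}\\
I(\X^n;\St^n|\Ye^n)&\le n(\min\{N_r,t_1\}\log P+c),\label{b}\\
I(\X^n;\St^n|\Ye^n,\Sc^n)&\le n(t_0\log P+c).\label{c}
\end{align}

Put $R'=(1-\epsilon)R-1$. By Fano's inequality, $nR'\le I(W;\Yr^n)$. The output $\Yr^n$ is obtained from $\St^n$ by adding $\Hc\Xc^n$, which is independent of $(W,\St^n)$. Data processing and the secrecy constraint therefore give
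\begin{align}\label{one}
nR'\le I(W;\St^n)\le I(W;\Ye^n)+I(W;\St^n|\Ye^n)\le n\epsilon+I(\X^n;\St^n|\Ye^n).
\end{align}
Next, by the chain rule and the Markov chain $\Ye^n-\X^n-\Sc^n$,
\begin{align}\label{two}
I(\X^n;\St^n|\Ye^n)\le I(\X^n;\St^n,\Sc^n|\Ye^n)\le I(\X^n;\Sc^n)+I(\X^n;\St^n|\Ye^n,\Sc^n).
\end{align}
Finally, since $\Xc^n$ is independent of $(W,\Xt^n)$, we have the Markov chain $W-\Xt^n-\Yr^n$ and the identity $I(\Xc^n;\Yr^n|\Xt^n)=I(\Xc^n;\Hc\Xc^n+\Zr^n)=I(\X^n;\Sc^n)$. Thus
\begin{align}\label{three}
nR'\le I(\Xt^n;\Yr^n)=I(\X^n;\Yr^n)-I(\X^n;\Sc^n).
\end{align}

Inequalities (\ref{one}) and (\ref{b}) give
\begin{align}
R'\le\min\{N_r,t_1\}\log P+c+\epsilon.
\end{align}
If we instead add (\ref{one}), (\ref{two}), and (\ref{three}), the term $I(\X^n;\Sc^n)$ cancels, and (\ref{a}) and (\ref{c}) give
\begin{align}
2R'\le(N_r+t_0)\log P+2c+\epsilon.
\end{align}
Letting $\epsilon\to0$ yields $C_s(P)\le D\log P+c+1$ for every $\Ht$.

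\section{Achievability}\label{ach}
We use the wire-tap coding theorem \cite{CK}, in the version for general alphabets \cite[Corollary 2]{BL}. It states that, for a memoryless channel with input $\bo{U}$ and outputs $\Yr,\Ye$, and any input distribution, the secrecy capacity under (\ref{req}) is at least
\begin{align}\label{wt}
I(\bo{U};\Yr)-I(\bo{U};\Ye).
\end{align}
The same holds under an additive cost constraint, for input distributions that meet the constraint in expectation. We also need one fact from linear algebra.

\begin{lemma}\label{lem2}
Let $\bo{P}\in\C^{N_t\times d}$ and $\bo{B}\in\C^{N_r\times d}$ each have columns that are linearly independent over $\R$. Then the real $d\times d$ matrix $\Real(\bo{B}^H\bo{H}\bo{P})$ is invertible for Lebesgue-almost every $\bo{H}\in\C^{N_r\times N_t}$.
\end{lemma}
\begin{Proof}
See Appendix B.
\end{Proof}

The scheme sends $d=2D$ real streams. This number is an integer, and we may assume $d\ge1$. By (\ref{D}),
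\begin{align}\label{fit}
d\le 2t_1,\qquad d+[d-2t_0]^+\le 2N_r.
\end{align}

\subsection{Precoders and Receive Filter}
Take a real basis of $\T_1$ whose first $2t_0$ vectors form a real basis of $\T_0$, and let $\bo{p}_1,\dots,\bo{p}_d$ be its first $d$ vectors. By the definitions of $\T_1$ and $\T_0$, there are $\bo{q}_1,\dots,\bo{q}_d\in\C^{N_c}$ with $\Gc\bo{q}_i=\Gt\bo{p}_i$ for all $i$, and with $\Hc\bo{q}_i=\bo{0}$ whenever $i\le 2t_0$. Set $\Pt=[\bo{p}_1\cdots\bo{p}_d]$ and $\Pc=[\bo{q}_1\cdots\bo{q}_d]$.

At most $[d-2t_0]^+$ of the vectors $\Hc\bo{q}_i$ are nonzero. By (\ref{fit}), the real space $\C^{N_r}$ contains $d$ orthonormal vectors orthogonal to all of them. Let these be the columns of $\bo{B}$. Then
\begin{align}\label{align}
\Gt\Pt=\Gc\Pc,\qquad \Real(\bo{B}^H\Hc\Pc)=\bo{0}.
\end{align}
None of these choices involves $\Ht$. By Lemma \ref{lem2}, the matrix $\bo{A}=\Real(\bo{B}^H\Ht\Pt)$ is therefore invertible for almost every $\Ht$. Fix such an $\Ht$.

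\subsection{The Secrecy Rate}
Let $\bo{U}$ and $\bo{V}$ be independent and uniform on the real cube $[-a,a]^d$, and send
\begin{align}
\Xt=\Pt\bo{U},\qquad \Xc=\Pc\bo{V},\qquad a=\frac{\sqrt{P/d}}{\max\{\|\Pt\|,\|\Pc\|\}}.
\end{align}
Both inputs have squared norm at most $P$ at all points of the cube. The jammer draws $\bo{V}$ afresh in each channel use. This creates a memoryless wire-tap channel with input alphabet $[-a,a]^d$, to which (\ref{wt}) applies.

By (\ref{align}), the eavesdropper observes $\Ye=\Gt\Pt(\bo{U}+\bo{V})+\Ze$. Since $\bo{U}+\bo{V}$ lies in a cube of side $4a$,
\begin{align}\label{eve}
I(\bo{U};\Ye)\le I(\bo{U};\bo{U}+\bo{V})=h(\bo{U}+\bo{V})-h(\bo{V})\le d\log 4a-d\log 2a=d.
\end{align}
Again by (\ref{align}), the receiver can form $\Real(\bo{B}^H\Yr)=\bo{A}\bo{U}+\bo{Z}$, where $\bo{Z}=\Real(\bo{B}^H\Zr)$ is real Gaussian with covariance $\frac12\bo{I}_d$. Hence
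\begin{align}\label{bob}
I(\bo{U};\Yr)&\ge h(\bo{A}\bo{U}+\bo{Z})-h(\bo{Z})\ge h(\bo{A}\bo{U})-h(\bo{Z})\nonumber\\
&=d\log 2a+\log|\det\bo{A}|-\frac d2\log\pi e=\frac d2\log P+O(1).
\end{align}
Substituting (\ref{eve}) and (\ref{bob}) in (\ref{wt}) gives $C_s(P)\ge D\log P+O(1)$. This completes the proof of Theorem \ref{thm2}.

\section{Specializing to Generic Gains: Theorem \ref{thm1}}\label{count}
For generic gains, $\Ht$ has a density and is independent of the other three matrices. By Fubini's theorem, the equality in Theorem \ref{thm2} holds almost surely.\footnote{Gaussian elimination and the Gram--Schmidt procedure produce $\Pt$ and $\bo{B}$ as measurable functions of $(\Gt,\Gc,\Hc)$.} It remains to compute $t_0$ and $t_1$.

Let $\mathcal{L}$ be either $\C^{N_c}$ or $\N(\Hc)$. Its dimension $\ell$ is $N_c$ or, almost surely, $[N_c-N_r]^+$. Since $\Gc$ has a density and is independent of $\mathcal{L}$, the image $\Gc\mathcal{L}$ almost surely has codimension $[N_e-\ell]^+$. The condition $\Gt\bo{x}\in\Gc\mathcal{L}$ then reads $\bo{K}\Gt\bo{x}=\bo{0}$, where $\bo{K}$ has $[N_e-\ell]^+$ linearly independent rows and does not depend on $\Gt$. Given $\bo{K}$, the matrix $\bo{K}\Gt$ has a density, and so has full rank almost surely. The solution space thus has dimension
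\begin{align*}
\big[N_t-[N_e-\ell]^+\big]^+=\min\{N_t,[N_t+\ell-N_e]^+\}.
\end{align*}
Inserting the two values of $\ell$, we obtain
\begin{align}\label{dims}
t_1=\min\{N_t,[\mu]^+\},\qquad t_0=\min\big\{N_t,\ \max\{[N_t-N_e]^+,\mu-N_r\}\big\}.
\end{align}
It follows that $\frac{N_r+t_0}{2}=\min\{\frac{N_r+N_t}{2},\max\{f,\frac\mu2\}\}$. The term $\frac{N_r+N_t}{2}$ is at least $\min\{N_t,N_r\}$, so it can be dropped from (\ref{D}). This proves (\ref{compact}).

To rewrite (\ref{compact}) as (\ref{piecewise}), note that the conditions $N_c\le N_e$, $N_c\le f+N_e-N_t$, and $N_c\le N_2$ mean $\mu\le N_t$, $\mu\le f$, and $\mu\le2f$, respectively.
\begin{itemize}
\item If $N_c\le N_1$, then $\mu\le N_t$. Also, either $\mu\le f$, or $f+N_e-N_t<0$, which forces $N_t-N_e>N_r$ and hence $f>N_r$. In both cases, (\ref{compact}) equals $\min\{N_r,[\mu]^+\}$.
\item If $N_1<N_c\le N_2$, then $\min\{N_t,f\}<\mu\le 2f$, and (\ref{compact}) equals $\min\{N_t,N_r,f\}$.
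\item If $N_c>N_2$, then $\mu>2f$, and (\ref{compact}) equals $\min\{N_t,N_r,\frac\mu2\}$.
\end{itemize}
Theorem \ref{thm1} follows.

\section{Discussion}\label{disc}
The inequalities (\ref{fit}) explain the shape of the result. A real stream in $\T_0$ occupies one real dimension at the receiver. Any other stream is allotted two, one for itself and one for its mask. By (\ref{dims}), additional jammer antennas first enlarge $\T_1$, and enlarge $\T_0$ only once $N_c>N_2$. If the receiver's space fills up before that point, the s.d.o.f. stays constant until $\T_0$ begins to grow. This is the flat range found in \cite{NY}.

Reference \cite{NY} attributes half-integer s.d.o.f. to structured signaling, because two Gaussian streams of comparable power that each fill the same complex dimension cannot be separated. Real streams avoid this obstacle, and they may be Gaussian. Indeed, take $\bo{U}$ and $\bo{V}$ in Section \ref{ach} to be real Gaussian with covariance $a^2\bo{I}_d$. The average power constraints still hold, the bound in (\ref{eve}) becomes $d/2$, and (\ref{bob}) changes by a constant. Under the average power constraints, Gaussian signaling therefore attains the s.d.o.f. for generic gains in every antenna configuration.

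The scheme does rely on the gains being complex. With one antenna at each terminal and nonzero gains, $\bo{A}$ is invertible exactly when $\Ht\Gc/(\Hc\Gt)$ is not real, which is the phase condition of \cite{HY09}. Our argument does not replace real interference alignment for the real-valued channels of \cite{XU,MU}.

\section{Conclusion}\label{concl}
We have given one converse and one linear scheme that establish the s.d.o.f. formula of \cite{NY} for generic complex gains and all numbers of antennas. They show that $C_s(P)=\min\{N_r,t_1,\frac{N_r+t_0}{2}\}\log P+O(1)$ for arbitrary $\Gt,\Gc,\Hc$ and almost every complex $\Ht$. The bounded term is not uniform over channels, and the exact secrecy capacity is not determined here.

\section*{Appendix A\\Proof of Lemma \ref{lem1}}
Let $\boldsymbol{\Pi}=\bo{I}-\bo{L}^\dagger\bo{L}$ be the orthogonal projection onto $\N(\bo{L})$, and put $\bo{C}=\bo{M}\bo{L}^\dagger$. In each channel use,
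\begin{align}
\boldsymbol{\Delta}:=\bo{Y}-\bo{C}\bo{Y}'=\bo{M}\boldsymbol{\Pi}\X+\bo{Z}-\bo{C}\bo{Z}'.
\end{align}
The power constraint gives $\frac1n\sum_i\E[\X(i)\X(i)^H]\preceq2P\bo{I}$. With $\beta=1+\|\bo{C}\|^2$, we thus have
\begin{align}
\frac1n\sum_{i=1}^n\E[\boldsymbol{\Delta}(i)\boldsymbol{\Delta}(i)^H]\preceq\beta\bo{I}+2P\,\bo{M}\boldsymbol{\Pi}\bo{M}^H.
\end{align}
Conditioning reduces entropy, the Gaussian distribution maximizes it for given second moments, and $\log\det$ is concave. Therefore
\begin{align}
I(\X^n;\bo{Y}^n|\bo{Y}'^n)&=h(\boldsymbol{\Delta}^n|\bo{Y}'^n)-h(\bo{Z}^n)\le\sum_{i=1}^n\big[h(\boldsymbol{\Delta}(i))-h(\bo{Z}(i))\big]\nonumber\\
&\le n\log\det\big(\beta\bo{I}+2P\,\bo{M}\boldsymbol{\Pi}\bo{M}^H\big).
\end{align}
The matrix $\bo{M}\boldsymbol{\Pi}\bo{M}^H$ has exactly $r$ nonzero eigenvalues. For $P\ge1$, the last expression is thus at most $n(r\log P+c)$, with $c=\log\det(\beta\bo{I}+2\bo{M}\boldsymbol{\Pi}\bo{M}^H)$.

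\section*{Appendix B\\Proof of Lemma \ref{lem2}}
The determinant of $\Real(\bo{B}^H\bo{H}\bo{P})$ is a polynomial in the real and imaginary parts of the entries of $\bo{H}$. A nonzero polynomial vanishes only on a null set, so it suffices to find one $\bo{H}$ for which the determinant is nonzero.

Let $\bo{e}_1,\dots,\bo{e}_d$ be the standard basis of $\C^d$. Let the columns of $\bo{E}$ be the first $d$ terms of the sequence $\bo{e}_1,j\bo{e}_1,\bo{e}_2,j\bo{e}_2,\dots$, so that $\Real(\bo{E}^H\bo{E})=\bo{I}_d$. We claim that
\begin{align}\label{normal}
\boldsymbol{\Phi}_1\bo{P}=\bo{E}\boldsymbol{\Gamma}_1
\end{align}
for some complex matrix $\boldsymbol{\Phi}_1$ and some invertible real matrix $\boldsymbol{\Gamma}_1$.

To see this, let $\mathcal{U}$ be the real span of the columns of $\bo{P}$. We use the standard splitting of $\mathcal{U}$ into its largest complex subspace $\mathcal{K}=\mathcal{U}\cap j\mathcal{U}$ and a real complement. Take a complex basis $\bo{u}_1,\dots,\bo{u}_k$ of $\mathcal{K}$, and complete it to a real basis
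\begin{align}\label{basis}
\bo{u}_1,\ j\bo{u}_1,\ \dots,\ \bo{u}_k,\ j\bo{u}_k,\ \bo{w}_1,\ \dots,\ \bo{w}_{d-2k}
\end{align}
of $\mathcal{U}$. Suppose $\bo{w}+j\bo{w}'\in\mathcal{K}$, where $\bo{w}$ and $\bo{w}'$ are real combinations of the $\bo{w}_i$. Then $\bo{w}\in j\mathcal{U}$ and $j\bo{w}'\in\mathcal{U}$, so both $\bo{w}$ and $\bo{w}'$ lie in $\mathcal{K}$ and must be zero. Hence the $\bo{u}_i$ and $\bo{w}_i$ together are linearly independent over $\C$, and a complex linear map may be prescribed freely on them. Let $\boldsymbol{\Phi}_1$ send each $\bo{u}_i$ to $\bo{e}_i$, and send the $\bo{w}_i$ to the last $d-2k$ columns of $\bo{E}$. It maps the basis (\ref{basis}) to the columns of $\bo{E}$. This proves (\ref{normal}), with $\boldsymbol{\Gamma}_1$ the matrix expressing the columns of $\bo{P}$ in the basis (\ref{basis}).

In the same way, $\boldsymbol{\Phi}_2\bo{B}=\bo{E}\boldsymbol{\Gamma}_2$ with $\boldsymbol{\Gamma}_2$ real and invertible. For $\bo{H}=\boldsymbol{\Phi}_2^H\boldsymbol{\Phi}_1$, we obtain
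\begin{align*}
\Real(\bo{B}^H\bo{H}\bo{P})=\boldsymbol{\Gamma}_2^T\Real(\bo{E}^H\bo{E})\boldsymbol{\Gamma}_1=\boldsymbol{\Gamma}_2^T\boldsymbol{\Gamma}_1,
\end{align*}
which is invertible.

\end{document}
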